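\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MY}{\hat{\theta}_n^{\mathrm{MY}}}

\title{Asymptotic Normality of Moreau-Yosida Importance Sampling via Adjacent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Moreau-Yosida importance sampling estimates expectations under a non-smooth density by reweighting a Markov chain that targets a smoothed version of it. Shukla, Vats and Chi showed that the estimator is asymptotically normal when the chain is reversible and geometrically ergodic and the integrand has a second moment under the target. Their proof quotes a Markov chain central limit theorem, which carries nearly all of the difficulty. We give a short proof of their full result that quotes no limit theorem for dependent variables. A telescoping sum shows that the characteristic function at $s$ of two adjacent blocks of the chain factorizes up to an error $Cs^2$, whatever the lengths of the blocks. What remains is the computation that proves the central limit theorem for independent variables. The argument needs no martingales, ergodic theorem, regeneration or spectral theorem.
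\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Markov chain Monte Carlo (MCMC) estimate is usually reported with a standard error, and that standard error is justified by a central limit theorem (CLT). We study such a theorem for targets
\begin{equation}
\label{eq:target}
\pi(x) \propto e^{-\psi(x)}, \qquad x \in \Real^d,
\end{equation}
where $\psi : \Real^d \to (-\infty,\infty]$ is proper, closed and convex. Posteriors built from sparsity-inducing priors often have this form with a non-differentiable $\psi$. To bring gradient-based samplers to bear on them, \citet{pereyra2016} and \citet{durmus2022} use the Moreau-Yosida envelope of $\psi$. \citet{shukla2025} run the chain on the density defined by the envelope and remove the resulting bias with importance weights. Their main result, Theorem~2 of that paper, is the asymptotic normality of the weighted average.

Their proof checks a second moment, quotes the CLT for reversible geometrically ergodic chains, and applies the delta method. The first and last steps are routine. The middle one is not, and its standard proof passes through a spectral gap, the Poisson equation and the martingale CLT \citep[Theorem~25]{roberts2004}. The martingale CLT in turn rests on an ergodic theorem and a Lindeberg-type argument for dependent arrays.

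We replace this route by one inequality. If $\phi_n$ is the characteristic function of a sum of $n$ consecutive terms along the stationary chain, then
\begin{equation}
\label{eq:idea}
|\phi_{m+n}(s) - \phi_m(s)\phi_n(s)| \le Cs^2 \qquad \text{for all } m, n \text{ and } s.
\end{equation}
On the CLT scale $s = u/\sqrt n$, cutting a run of length $n$ into independent blocks of length $m$ therefore costs at most $(n/m)Cs^2 = Cu^2/m$. For fixed $m$ the independent blocks have a Gaussian limit, and the cost vanishes as $m \to \infty$. This way of passing from approximate factorization to a CLT is due to \citet{newman1980}, who used it for associated random variables. Our contribution is the observation that \eqref{eq:idea} holds in the present setting, under a second moment alone, and takes a few lines to prove.

Section~\ref{sec:is} sets up the estimator. Section~\ref{sec:chains} states the Markov chain results and relates them to earlier work. Section~\ref{sec:myis} states the main theorem, and Section~\ref{sec:discussion} discusses the scope of the method. The appendices contain complete proofs. Beyond basic measure theory and the Markov property, they use only the Cauchy-Schwarz inequality, the second-order expansion of a characteristic function, and the theorems of L\'evy, Slutsky and Cram\'er-Wold.

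\section{Importance sampling}
\label{sec:is}

Let $\xi : \Real^d \to \Real^p$ be measurable. The quantity to be estimated is $\theta = \E_\pi[\xi(X)]$.

\begin{definition}
For $\lambda > 0$, the \emph{Moreau-Yosida envelope} of $\psi$ is
\begin{equation}
\label{eq:envelope}
\psi^\lambda(x) = \inf_{y \in \Real^d} \left\{ \psi(y) + \frac{1}{2\lambda}\|y - x\|^2 \right\}.
\end{equation}
\end{definition}

The envelope is finite and defines a probability density $\pi^\lambda \propto e^{-\psi^\lambda}$ \citep{durmus2022}. We write $\mu$ for the corresponding distribution and $\mu(h) = \int h\,d\mu$. Choosing $y = x$ in \eqref{eq:envelope} gives $\psi^\lambda \le \psi$, so the importance weights satisfy
\begin{equation}
\label{eq:weights}
0 \le w^\lambda(x) := e^{\psi^\lambda(x) - \psi(x)} \le 1.
\end{equation}
Given a Markov chain $\{X_t\}_{t \ge 1}$ with stationary distribution $\mu$, the estimator of \citet{shukla2025} is
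\begin{equation*}
\MY = \frac{\sum_{t=1}^n \xi(X_t) w^\lambda(X_t)}{\sum_{t=1}^n w^\lambda(X_t)}.
\end{equation*}
It may be given any value when all $n$ weights vanish.

Limit theory for such ratios goes back at least to \citet{geweke1989} for independent samples. \citet{madras1999} and \citet{vihola2020} treat Markov chain samples. It is standard to center $\xi$ at $\theta$ and apply Slutsky's theorem in place of the delta method, and we do so too. This leaves a CLT for a single square-integrable function of the chain.

\section{Reversible Markov chains}
\label{sec:chains}

\subsection{Geometric ergodicity and covariance decay}

Let $P$ be the transition kernel of the chain, and let $\|\nu - \mu\|_{\mathrm{TV}} = \sup_A |\nu(A) - \mu(A)|$.

\begin{definition}
The chain is \emph{$\mu$-reversible} if $\mu(dx)P(x,dy) = \mu(dy)P(y,dx)$. It is \emph{geometrically ergodic} if there are $\rho \in (0,1)$ and a measurable function $M : \Real^d \to [0,\infty]$, finite $\mu$-almost everywhere, such that
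\begin{equation}
\label{eq:ge}
\|P^n(x,\cdot) - \mu\|_{\mathrm{TV}} \le M(x)\rho^n \qquad \text{for all } x \in \Real^d,\ n \ge 1.
\end{equation}
\end{definition}

\begin{assum}
\label{ass:chain}
The chain is $\mu$-reversible and geometrically ergodic, and with probability one it visits the set $\{M < \infty\}$.
\end{assum}

The last clause holds for every initial distribution under either of the usual conventions. It is vacuous if $M$ is required to be finite everywhere. It also holds if the chain is Harris recurrent, as \citet[Section~4.1]{shukla2025} assume, since such a chain visits every set of positive $\mu$-measure.

For complex random variables write $\Cov(U,V) = \E[UV] - \E[U]\E[V]$ and $\|U\|_2 = (\E|U|^2)^{1/2}$.

\begin{prop}
\label{prop:cov}
Let Assumption~\ref{ass:chain} hold with $X_1 \sim \mu$, and let $1 \le j \le k$. If $U$ is a square-integrable function of $(X_1,\dots,X_j)$ and $V$ is a square-integrable function of $(X_k,X_{k+1},\dots)$, then
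\begin{equation*}
|\Cov(U,V)| \le \rho^{k-j}\,\|U\|_2\,\|V\|_2.
\end{equation*}
\end{prop}

\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

Proposition~\ref{prop:cov} is the spectral gap of \citet{roberts1997} and \citet{roberts2001}, written as a mixing bound. The short proof we include is also not new. It is a discrete form of the log-convexity argument for symmetric semigroups \citep{rockner2001}. \citet{bradley2019} gives an elementary treatment that likewise proceeds along powers of two.

\subsection{Central limit theorem via adjacent blocks}

Let $f : \Real^d \to \Real$ be measurable with $\mu(f^2) < \infty$. Set $T_n = \sum_{t=1}^n f(X_t)$, and let $\phi_n(s) = \E[e^{isT_n}]$ be computed with $X_1 \sim \mu$. In particular $\phi_0 = 1$. The following lemma is the key step.

\begin{lemma}
\label{lem:cut}
Under Assumption~\ref{ass:chain}, for all integers $m, n \ge 0$ and all $s \in \Real$,
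\begin{equation*}
|\phi_{m+n}(s) - \phi_m(s)\phi_n(s)| \le Cs^2, \qquad \text{where } C = \frac{\rho\,\mu(f^2)}{(1-\rho)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\begin{prop}
\label{prop:clt}
Let Assumption~\ref{ass:chain} hold, and suppose $\mu(f) = 0$ and $\mu(f^2) < \infty$. Then, as $n \to \infty$,
\begin{equation*}
\frac{T_n}{\sqrt n} \overset{d}{\to} N(0,\sigma^2), \qquad \text{where } \sigma^2 = \sum_{k=-\infty}^{\infty} \gamma_k, \quad \gamma_k = \Cov_\mu\big(f(X_1), f(X_{1+|k|})\big).
\end{equation*}
\end{prop}

\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

The conclusion of Proposition~\ref{prop:clt} is classical. Given the spectral gap, it is usually obtained from the martingale CLT \citep{gordin1978,kipnis1986,roberts2004}. The recent characterization of Markov chain CLTs by \citet{brown2026} also uses the martingale CLT for its sufficiency part. \citet{jones2004} and \citet{ferre2012} appeal instead to the CLT for $\rho$-mixing sequences of \citet{ibragimov1975}, whose proof involves separated blocks, truncation and a higher moment inequality. Other approaches to Markov chain CLTs use regeneration \citep{bednorz2008} or perturbation of operators \citep{herve2010}.

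The closest precedent for our proof is \citet{newman1980}. His factorization inequality comes from positive association, and \citet{arab2017} extend it to sequences assumed to satisfy a covariance inequality for Lipschitz functions. Neither property is among our hypotheses. Asymptotic factorization over adjacent blocks appears as a condition in \citet{jakubowski1993}, and telescoping along a dependent sum is familiar from \citet{tikhomirov1980} and \citet{rio1995}. In Lemma~\ref{lem:cut} we telescope on both sides of the cut, and each side supplies a factor $s$. We are not aware of an earlier proof of Proposition~\ref{prop:clt} along these lines.

\section{Moreau-Yosida importance sampling}
\label{sec:myis}

We can now state the main result. Covariances with subscript $\mu$ refer to the stationary chain, and a covariance matrix at lag $-k$ is the transpose of the one at lag $k$.

\begin{theorem}[{\citealp[Theorem~2]{shukla2025}}]
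\label{thm:main}
Suppose the chain satisfies Assumption~\ref{ass:chain} for the distribution $\mu$ with density $\pi^\lambda$, and suppose $\E_\pi\|\xi(X)\|^2 < \infty$. Then the series
\begin{equation*}
\Sigma = \sum_{k=-\infty}^{\infty} \Cov_\mu\big(S(X_1), S(X_{1+k})\big), \qquad \text{with } S(x) = \begin{pmatrix} \xi(x)w^\lambda(x) \\ w^\lambda(x) \end{pmatrix},
\end{equation*}
converges absolutely, and as $n \to \infty$,
\begin{equation*}
\sqrt n\,\big(\MY - \theta\big) \overset{d}{\to} N_p(0,\Xi), \qquad \text{where } \Xi = \frac{1}{\mu(w^\lambda)^2} \begin{bmatrix} \mathbf{I}_p & -\theta \end{bmatrix} \Sigma \begin{bmatrix} \mathbf{I}_p \\ -\theta\Tra \end{bmatrix}.
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The theorem has the full strength of the original. It covers every $\lambda > 0$, every initial distribution and vector-valued $\xi$, and it asks for a second moment under $\pi$ only. The potential $\psi$ may take the value $+\infty$, and $\Xi$ may be singular.
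\end{remark}

\section{Discussion}
\label{sec:discussion}

Each hypothesis of Theorem~\ref{thm:main} has a single role. The envelope supplies the bound \eqref{eq:weights}, which transfers second moments from $\pi$ to $\pi^\lambda$. Reversibility turns convergence in total variation into covariance decay. It cannot simply be dropped, since Proposition~\ref{prop:clt} fails for some non-reversible geometrically ergodic chains \citep{haggstrom2005}. The proof does apply unchanged to any geometrically ergodic chain for which the bound in Proposition~\ref{prop:cov} is known by other means.

The simplification lies in Appendices~\ref{app:cut} and~\ref{app:clt}, which take the place of the Poisson equation, the martingale CLT and the ergodic theorem. Because the blocks are adjacent, no observations between them have to be discarded and estimated. Because their length stays fixed as $n \to \infty$, there is no Lindeberg condition to verify. The limiting variance arrives directly as a sum of autocovariances, which is the form the theorem requires.

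Martingale methods remain more general. They give functional limit theorems and cover reversible chains without a spectral gap \citep{kipnis1986}. Theorem~\ref{thm:main} needs neither extension.

\appendix

\section{Proof of Proposition~\ref{prop:cov}}
\label{app:cov}

\begin{proof}
On complex $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$, define $Qh = Ph - \mu(h)$. This operator is bounded by Jensen's inequality and self-adjoint by reversibility, and $Q^nh = P^nh - \mu(h)$ for $n \ge 1$. We first show that
\begin{equation}
\label{eq:gap}
\|Qh\|_2 \le \rho\,\|h\|_2 \qquad \text{for all } h \in L^2(\mu).
\end{equation}
Since $h\,\mathbf{1}(|h| + M \le R) \to h$ in $L^2(\mu)$ as $R \to \infty$, we may assume that $h$ is bounded, vanishes outside $\{M \le R\}$, and has $\|h\|_2 = 1$. Then \eqref{eq:ge} gives $|\langle h, Q^nh\rangle| \le K\rho^n$ with $K = 2R\sup|h|^2$. By self-adjointness and Cauchy-Schwarz,
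\begin{equation*}
\|Q^nh\|_2^2 = \langle h, Q^{2n}h\rangle \le \|Q^{2n}h\|_2.
\end{equation*}
By induction, $\|Qh\|_2^n \le \|Q^nh\|_2$ for $n = 1, 2, 4, \dots$, and for these $n$,
\begin{equation*}
\|Qh\|_2^{2n} \le \langle h, Q^{2n}h\rangle \le K\rho^{2n}.
\end{equation*}
Taking $2n$-th roots and letting $n \to \infty$ proves \eqref{eq:gap}.

The case $j = k$ of the proposition is Cauchy-Schwarz. For $j < k$, put $h(X_k) = \E[V \mid X_k]$, so that $\|h\|_2 \le \|V\|_2$. The Markov property gives $\Cov(U,V) = \E[U \cdot (Q^{k-j}h)(X_j)]$. Now apply Cauchy-Schwarz and \eqref{eq:gap}.
\end{proof}

\section{Proof of Lemma~\ref{lem:cut}}
\label{app:cut}

\begin{proof}
Let $X_1 \sim \mu$ and define
\begin{equation*}
A_j = \exp\Big\{is\sum_{t=1}^{j} f(X_t)\Big\}, \qquad B_k = \exp\Big\{is\sum_{t=k}^{m+n} f(X_t)\Big\},
\end{equation*}
so that $A_0 = B_{m+n+1} = 1$. By stationarity, bilinearity and telescoping,
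\begin{equation*}
\phi_{m+n}(s) - \phi_m(s)\phi_n(s) = \Cov(A_m, B_{m+1}) = \sum_{j=1}^{m}\ \sum_{k=m+1}^{m+n} \Cov(A_j - A_{j-1},\, B_k - B_{k+1}).
\end{equation*}
The increment $A_j - A_{j-1}$ is a function of $(X_1,\dots,X_j)$ and has modulus $|e^{isf(X_j)} - 1| \le |sf(X_j)|$. Likewise, $B_k - B_{k+1}$ is a function of $(X_k,X_{k+1},\dots)$ and has modulus at most $|sf(X_k)|$. By Proposition~\ref{prop:cov}, the $(j,k)$ term has modulus at most $s^2\mu(f^2)\rho^{k-j}$. At most $\ell$ pairs with $j \le m < k$ have $k - j = \ell$, and $\sum_{\ell \ge 1} \ell\rho^\ell = \rho/(1-\rho)^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:clt}}
\label{app:clt}

\begin{proof}
Fix $u \in \Real$. By L\'evy's continuity theorem it suffices to show that $\E[e^{iuT_n/\sqrt n}] \to e^{-\sigma^2u^2/2}$.

\emph{Stationary start.} Proposition~\ref{prop:cov} gives $|\gamma_k| \le \rho^{|k|}\mu(f^2)$. Hence
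\begin{equation*}
\sigma_m^2 := \frac{\Var_\mu(T_m)}{m} = \sum_{|k| < m}\Big(1 - \frac{|k|}{m}\Big)\gamma_k \to \sigma^2 \qquad \text{as } m \to \infty.
\end{equation*}
Fix $m \ge 1$, write $n = qm + r$ with $0 \le r < m$, and set $s = u/\sqrt n$. Characteristic functions are bounded by one, so $q$ applications of Lemma~\ref{lem:cut} give
\begin{equation*}
|\phi_n(s) - \phi_m(s)^q\,\phi_r(s)| \le qCs^2 \le \frac{Cu^2}{m}.
\end{equation*}
Let $n \to \infty$. Then $\phi_r(s) \to 1$, because $r$ ranges over a finite set. Since $T_m$ has mean zero and variance $m\sigma_m^2$, and $q/n \to 1/m$,
\begin{equation*}
\phi_m(s)^q = \Big(1 - \frac{m\sigma_m^2u^2}{2n} + o(1/n)\Big)^q \to e^{-\sigma_m^2u^2/2}.
\end{equation*}
Thus $\limsup_n |\phi_n(u/\sqrt n) - e^{-\sigma_m^2u^2/2}| \le Cu^2/m$. Letting $m \to \infty$ yields $\phi_n(u/\sqrt n) \to e^{-\sigma^2u^2/2}$.

\emph{General start.} Let $\nu_b$ be the law of $X_b$, and let $\tau$ be the first time $t$ with $M(X_t) < \infty$. It is almost surely finite by Assumption~\ref{ass:chain}. Splitting on the value of $\tau$ and using \eqref{eq:ge},
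\begin{equation*}
\|\nu_b - \mu\|_{\mathrm{TV}} \le \Pr(\tau \ge b) + \E\big[\min\{1, M(X_\tau)\rho^{b-\tau}\}\,\mathbf{1}(\tau < b)\big],
\end{equation*}
which tends to zero as $b \to \infty$ by bounded convergence.

Fix $b$. Under any initial distribution, deleting the terms with $t < b$ from $T_n$ changes $\E[e^{iuT_n/\sqrt n}]$ by $o(1)$ as $n \to \infty$, again by bounded convergence. After the deletion, the expectation is $\nu_b(g_n)$ for the given chain and $\mu(g_n)$ for the stationary one, where
\begin{equation*}
g_n(x) = \E\Big[\exp\Big\{\frac{iu}{\sqrt n}\sum_{t=b}^{n} f(X_t)\Big\} \,\Big|\, X_b = x\Big]
\end{equation*}
is computed from $P$ alone and satisfies $|g_n| \le 1$. Therefore
\begin{equation*}
\limsup_{n \to \infty}\,\big|\E[e^{iuT_n/\sqrt n}] - \phi_n(u/\sqrt n)\big| \le 2\,\|\nu_b - \mu\|_{\mathrm{TV}}.
\end{equation*}
Letting $b \to \infty$ completes the proof.
\end{proof}

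\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $w = w^\lambda$ and $a = \mu(w) = \int e^{-\psi}\big/\int e^{-\psi^\lambda} > 0$, so that $w\pi^\lambda = a\pi$. By \eqref{eq:weights} we have $w^2 \le w$, and hence
\begin{equation*}
\mu(\|S\|^2) \le \mu\big((1 + \|\xi\|^2)w\big) = a\big(1 + \E_\pi\|\xi(X)\|^2\big) < \infty.
\end{equation*}
The series for $\Sigma$ therefore converges absolutely, by Proposition~\ref{prop:cov}. Proposition~\ref{prop:clt} applied to $w - a$ shows that $\bar w_n := n^{-1}\sum_{t=1}^n w(X_t) \to a$ in probability.

Fix $c \in \Real^p$ and take
\begin{equation*}
f = c\Tra(\xi - \theta)\,w = c\Tra\begin{bmatrix} \mathbf{I}_p & -\theta \end{bmatrix} S.
\end{equation*}
The first expression gives $\mu(f) = 0$. The second gives $\mu(f^2) < \infty$ and $\sigma^2 = a^2c\Tra\Xi c$. On the event $\{\bar w_n > 0\}$, whose probability tends to one,
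\begin{equation*}
\sqrt n\,c\Tra\big(\MY - \theta\big) = \frac{T_n/\sqrt n}{\bar w_n}.
\end{equation*}
By Proposition~\ref{prop:clt} and Slutsky's theorem, the left side converges in distribution to $N(0, c\Tra\Xi c)$. Since $c$ is arbitrary, the Cram\'er-Wold theorem finishes the proof.
\end{proof}

\end{document}
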